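\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Mh}{\mathcal{M}}
\newcommand{\II}[1]{\mathbf{1}_{\{#1\}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Change diagnosis with dimension-free excess risk]{Bayesian sequential change diagnosis with dimension-free excess risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In sequential change diagnosis, the law of an observed sequence switches at a hidden time to one of $M$ alternatives, and the observer must announce the switch promptly and name the new law. The Bayes strategy stops when an $M$-dimensional posterior process enters a union of convex sets, which are hard to compute unless $M$ is small. For separated alternatives with bounded likelihood ratios and a small delay cost, it is shown that the dimension does not affect how closely this strategy can be imitated. Replacing each convex set by an explicit half-space costs a bounded number of periods of delay. Looking $k$ steps ahead reduces the loss exponentially in $k$, down to a term of smaller order. The constants do not depend on $M$, which may be exponentially large in the reciprocal of the delay cost. The loss is governed instead by a measure of the imbalance of the prior, and this dependence is sharp. An additive bound is also obtained, under every alternative at once, when the whole matrix of error probabilities is prescribed. Sequential multi-hypothesis testing is included as a special case.
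\end{abstract}

\maketitle

\section{Introduction}

Sequential change diagnosis concerns independent observations whose density is $f_0$ until an unobservable time $\theta$ and $f_\mu$ from then on, where the index $\mu\in\{1,\ldots,M\}$ is also unobservable. The observer pays $c$ for each period between the change and the alarm, and pays a penalty if the alarm is premature or names the wrong index. Dayanik, Goulding, and Poor \cite{DGP} solved the Bayesian version of this problem. It is optimal to stop when the vector of posterior probabilities enters one of $M$ convex subsets of a simplex. They computed these sets on a grid for $M=2,3$, and proposed to store the boundaries as splines for general $M$.

In applications $M$ is often large. In the component-failure problem of \cite[Section 5.5]{DGP}, for example, a system with $N$ components has up to $2^N-1$ failure patterns. A grid on the simplex is then useless, and one needs to know how much is lost by a strategy that can actually be run.

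The available answers treat a fixed model. For multi-hypothesis testing, whose Bayes solution goes back to Arrow, Blackwell, and Girshick \cite{ABG}, Lorden proved that stopping when the posterior risk falls below a multiple of $c$ has excess risk $O(c)$ \cite{L67}, and that a suitably weighted test has excess risk $o(c)$ \cite{L77}; see also Baum and Veeravalli \cite{BV} and Dragalin, Tartakovsky, and Veeravalli \cite{DTV}. For change diagnosis, Dayanik, Powell, and Yamazaki \cite{DPY} showed that the ratio of the risk of a threshold strategy to the minimum risk tends to one. Optimality of this first-order kind is proved in other formulations by Nikiforov \cite{N}, Lai \cite{Lai}, Tartakovsky \cite{T}, and Warner and Fellouris \cite{WF}, and for one-sided tests of arbitrary composite hypotheses by Agrawal, Ram, and Ramdas \cite{ARR}. On the computational side, Wang \cite{W} reduces the dimension for exponential families when there is no change time. The simulation method of Chen and Goldberg \cite{CG} is free of the dimension, but its work bound is exponential in the reciprocal of the accuracy, and the accuracy wanted here is a fraction of $c$.

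In this paper we prove bounds of Lorden's strength for change diagnosis, with constants that do not depend on $M$. For equally likely alternatives and unit penalties, the main result is that an explicit $k$-step look-ahead strategy $\delta_k$ satisfies
\begin{equation}\label{intro}
R(\delta_k)-R^*\le C\,c\left(e^{-k/C}+c\log\frac{M}{pc}\right),\qquad k\ge1,
\end{equation}
whenever $c\log(M/pc)$ is small. Here $R^*$ is the minimum Bayes risk and $p$ is the hazard rate of the change. The constant $C$ depends only on bounds for the likelihood ratios and for the separation of the densities. The strategy $\delta_1$ uses one half-space per decision. We know of no earlier bound of this kind that is uniform in $M$, even without a change time.

The difficulty is that a mixture of many alternatives can imitate the true law for about $\log M$ observations, although each of them is far from it. There are points of the simplex from which this really happens, and from which $\delta_k$ loses an amount of order $c\log M$. Thus \eqref{intro} cannot come from an estimate that is uniform over the state space. We show instead that the posterior process rarely visits such points. The proof rearranges the observations: a block of them is permuted, inserted at a candidate change time, or deleted there.

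Section \ref{S2} states the problem and recalls its exact solution. Section \ref{S3} contains the main probabilistic result, a dimension-free bound on the passage times of the posterior process. In Section \ref{S4} we derive the bounds on the excess risk, first for the Bayes problem and then for prescribed error probabilities. Section \ref{S5} discusses special cases and shows that the dependence on the prior is sharp. Section \ref{S6} describes an implementation that needs no offline computation. Most proofs are in the Appendix.

\section{Problem statement}\label{S2}

Let $M\ge2$ and $\Mh=\{1,\ldots,M\}$. The random variables $\theta$ and $\mu$ are independent, with
\[
\P\{\mu=i\}=\nu_i>0,\qquad \P\{\theta=0\}=p_0,\qquad \P\{\theta=t\}=(1-p_0)(1-p)^{t-1}p,\quad t\ge1,
\]
where $0\le p_0\le1$ and $0<p\le1/2$. Given $\theta$ and $\mu$, the observations $X_1,X_2,\ldots$ are independent elements of a measurable space $E$. The density of $X_t$ is $f_0$ for $t<\theta$ and $f_\mu$ for $t\ge\theta$. We write $\P_i=\P(\,\cdot\mid\mu=i)$.

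A strategy $\delta=(\tau,d)$ consists of a stopping time of the observations and an $\Mh$-valued decision made at that time. Independent randomization is allowed. Its risk is
\[
R(\delta)=c\,\E(\tau-\theta)^++\E\big[a_{0d}\II{\tau<\theta}+a_{\mu d}\II{\theta\le\tau<\infty}\big],
\]
and $R^*=\inf_\delta R(\delta)$. We have $a_{ii}=0$. Let $\underline a$ and $\overline a$ be the smallest and largest of the other penalties, and suppose that $0<c\le\underline a$.

\begin{assumption}\label{A}
The densities are positive, and there is a number $B\ge1$ such that
\[
f_j\le e^Bf_{j'}\quad\text{and}\quad\int\sqrt{f_jf_{j'}}\le e^{-1/B}\qquad\text{for all distinct }j,j'\in\{0\}\cup\Mh.
\]
\end{assumption}

This assumption is in force throughout. It puts no bound on $M$. It does exclude unbounded likelihood ratios, such as Gaussian ones, which we do not treat. \emph{The letter $C$ denotes positive constants that depend on $B$ alone.} They may change from line to line, and we have not tried to make them small.

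We use the following facts from \cite[Propositions 3.1, 3.2, 4.6 and Theorem 4.15]{DGP}. The posterior probabilities
\[
\Pi_t^{(0)}=\P\{\theta>t\mid X_1,\ldots,X_t\},\qquad \Pi_t^{(i)}=\P\{\theta\le t,\ \mu=i\mid X_1,\ldots,X_t\}
\]
form a Markov process $\Pi$ on the probability simplex $S^M$. Denote its transition operator by $\T$. It can be started at any $\pi\in S^M$ by giving $(\theta,\mu)$ the law
\[
\P_\pi\{\theta=0,\mu=i\}=\pi_i,\qquad \P_\pi\{\theta=t,\mu=i\}=\pi_0(1-p)^{t-1}p\,\nu_i,\quad t\ge1.
\]
Put
\[
h_i(\pi)=\sum_{j=0}^M\pi_ja_{ji},\qquad h=\min_{i\in\Mh}h_i,\qquad (\M f)(\pi)=\min\{h(\pi),\,c(1-\pi_0)+(\T f)(\pi)\}.
\]
The best terminal decision minimizes $h_i(\Pi_\tau)$. With this decision, a finite stopping time $\tau$ has risk $\E[\sum_{t<\tau}c(1-\Pi_t^{(0)})+h(\Pi_\tau)]$. The minimum risk $V(\pi)$ from the initial state $\pi$ satisfies $V=\M V$. An optimal stopping time is the entrance time $\sigma$ of $\Pi$ into
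\[
\Gamma=\{V=h\}=\bigcup_{i\in\Mh}\Gamma^{(i)},\qquad \Gamma^{(i)}=\{V=h_i\}.
\]

\section{Posterior analysis and a bound on passage times}\label{S3}

Fix $i\in\Mh$ and positive coefficients $b_j$, $j\in\{0\}\cup\Mh\setminus\{i\}$. Define the weighted odds against $i$ and their passage times after the change by
\begin{equation}\label{ell}
\ell(\pi)=\frac{1}{\pi_i}\sum_{j\ne i}b_j\pi_j,\qquad T_z=\inf\{t\ge\theta:\ \ell(\Pi_t)\le e^z\},\quad z\ge0.
\end{equation}
The usual union bound over the rivals of $i$ gives the following.

\begin{lemma}\label{crude}
Let $\pi\in S^M$ and $\bar\nu_j=\P_\pi\{\mu=j\}$. For every $n\ge0$,
\[
\P_\pi\{\mu=i,\ T_0>\theta+n\}\le\frac9p\,e^{-n/B}\sqrt{\bar\nu_i}\,\Big(\sqrt{Mb_0}+\sum_{j\in\Mh\setminus\{i\}}\sqrt{b_j\bar\nu_j}\Big).
\]
\end{lemma}

In general this estimate says nothing until $n$ is of order $\log M$. The next theorem shows that the last part of the descent of $\ell(\Pi_t)$ takes a time that is unrelated to $M$. Define the \emph{imbalance} of the coefficients by
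\[
\zeta(b)=\max_{j\in\Mh\setminus\{i\}}\log^+\frac{\nu_i}{b_j\nu_j}.
\]

\begin{theorem}\label{passage}
For all $z,u\ge0$, we have $\P_i\{T_0-T_z>u\}\le C\,e^{z+\zeta(b)-u/C}$.
\end{theorem}

The rest of this section sets out the steps of the proof. Let $J=\Mh\setminus\{i\}$, $r_j=f_j/f_i$ for $j\in J$, and $r_0=(1-p)f_0/f_i$. Under a probability measure $P$, with expectation $\mathrm E$, let $x_1,x_2,\ldots$ be independent with density $f_i$. With $A=B+1$,
\[
e^{-A}\le r_j\le e^A,\qquad \mathrm E\sqrt{r_j(x_1)}\le e^{-1/B},\qquad \mathrm E\,r_j(x_1)\le1,\qquad j\in\{0\}\cup J,
\]
and the last inequality is an equality for $j\in J$.

Call $x\in E^n$ a \emph{word} with $n$ letters, write $xy$ for concatenation, and set $r_j(x)=\prod_lr_j(x_l)$. Take weights satisfying
\begin{equation}\label{weights}
v_j\ge1,\qquad 0\le w_j\le v_j\quad(j\in J),\qquad w_0\ge0,
\end{equation}
and define, for $x\in E^n$,
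\begin{gather*}
F_0(x)=\sum_{j\in J}v_jr_j(x),\qquad F_s(x)=r_0(x_{\le s})\sum_{j\in J}w_jr_j(x_{>s}),\quad1\le s\le n,\\
L(x)=\sum_{s=0}^nF_s(x)+w_0r_0(x),\qquad L_n=L(x_1\cdots x_n).
\end{gather*}
When $\zeta(b)=0$ and the past before the change is held fixed, $\ell(\Pi)$ is comparable to such a process $L$. The term $F_s$ is the weight of the explanation that a change of the wrong type occurred $s$ periods after the true one.

Say that $n$ is a \emph{visit to $z$} if $z-1<\log L_n\le z$, and let
\[
\Theta=\sup_{z\in\mathbb R}\ \frac1{1+|z|}\sum_{n\ge0}P\{n\text{ is a visit to }z\}.
\]

\begin{lemma}\label{basic}
\begin{itemize}
\item[(a)] Inserting $K$ letters into a word changes $\log L$ by at most $2AK$.
\item[(b)] For a stopping time $\tau$ and $\lambda>0$, the conditional probability of $\sup_{n\ge\tau}L_n>\lambda L_\tau$, given the past at $\tau<\infty$, is at most $C\lambda^{-1/2}$.
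\item[(c)] We have $\Theta<\infty$, and $L_n\to0$ almost surely.
\end{itemize}
\end{lemma}

A single candidate change time is handled by exchangeability. If a rival fits the whole sample badly, then it probably fits the last $K$ observations badly too, and it cannot help the mixture to stay level during them.

\begin{lemma}\label{exch}
Let $H_n=\sum_{j\in J}v_jr_j(x_1\cdots x_n)$ with all $v_j\ge1$, and let $\gamma=1/(8A^2B^2)$.
\begin{itemize}
\item[(a)] Let $K\ge1$ and $z\le(n+K)/(2B)$. Let $G$ be an event determined by $x_1,\ldots,x_n$ on which $H_n\le e^z$. Let $G'$ be a permutation-invariant event of $x_1,\ldots,x_{n+K}$ on which $H_{n+K}\le e^z$. Then
\[
\mathrm E[H_{n+K};\,G\cap G']\le e^{z-\gamma K}\big(P(G)+P(G')\big).
\]
\item[(b)] For every real $z$, we have $\sum_nP\{z-1<\log H_n\le z\}\le C(1+z^+)$.
\end{itemize}
\end{lemma}

This lemma does not cover late candidate change times, because the factor $r_0(x_{\le s})$ makes their weights very small. For $K\ge1$, $\omega=K/B$, $x\in E^n$, $y\in E^K$, and $1\le s\le n$, put
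\[
\bar F_s(x)=\sum_{s'=s}^nF_{s'}(x),\qquad W_s^z(x,y)=\frac{F_s(xy)}{e^z\max\{e^{-\omega},r_0(y)\}}.
\]
The next lemma bounds the number of candidates that can remain important after $K$ further observations.

\begin{lemma}\label{insert}
For each $n$, let $x$ be the first $n$ letters and $y$ the next $K$. For every real $z$,
\[
\sum_{n\ge1}\sum_{s=1}^n\mathrm E\Big[1\wedge W_s^z(x,y);\ \bar F_s(x)\le e^z,\ |\log L(x)-z|\le4AK\Big]\le CK^3(K+|z|)\,\Theta.
\]
\end{lemma}

Suppose that such a candidate $s$ is likely to keep its weight. Then the candidate $s-K$ would normally outweigh it by a large factor, unless the $K$ letters before $s$ are exceptional. Together with the two preceding lemmas, this observation gives the central estimate.

\begin{proposition}\label{slow}
There are $\varepsilon\in(0,1)$ and $K_0$, depending only on $B$, with the following property. For $K\ge K_0$, $z\in\mathbb R$, and $n_0(K,z)=\lceil2B(|z|+(A+1)K)\rceil$,
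\begin{equation}\label{sloweq}
\sum_{n\ge n_0(K,z)}P\{n\text{ is a visit to }z,\ \log L_{n+K}>z-\varepsilon K\}\le e^{-\varepsilon K}(1+|z|)(1+\Theta).
\end{equation}
Moreover, $\Theta\le C$.
\end{proposition}

\section{Nearly optimal strategies}\label{S4}

\subsection{The Bayes problem}

Start value iteration from zero, a device known as inner truncation \cite[Chapter 7]{Berger}. Let
\[
U_k=\M^k0,\qquad Q_k(\pi)=c(1-\pi_0)+(\T U_{k-1})(\pi),\qquad \Gamma^{[k]}=\{h\le Q_k\},\quad k\ge1.
\]
Since $0=U_0\le U_1\le\cdots\le V$ and $U_k\le ck$, we have
\[
\{h\le c(1-\pi_0)\}=\Gamma^{[1]}\subseteq\Gamma^{[2]}\subseteq\cdots\subseteq\Gamma,\qquad \Gamma^{[k]}\subseteq\{h\le ck\}.
\]
The first set is cut out by $M$ half-spaces; it is the inner bound on $\Gamma$ in \cite[Theorem 4.13]{DGP}. Let $\delta_k$ stop at the entrance time $\sigma_k$ into $\Gamma^{[k]}$ and make the best terminal decision. Define
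\[
\Lambda=\log\frac{M\overline a}{pc},\qquad \eta=\frac{c\Lambda}{\underline a},\qquad \zeta=\max_{i,j\in\Mh,\ i\ne j}\log^+\frac{c\,\nu_i}{a_{ji}\nu_j}.
\]
For equally likely alternatives $\zeta=0$. More generally, $\zeta=0$ as long as no two prior probabilities differ by more than the factor $\underline a/c$.

\begin{theorem}\label{main}
There is an $\eta_0>0$, depending only on $B$, such that the following hold whenever $\eta\le\eta_0$.
\begin{itemize}
\item[(a)] $R(\delta_1)-R^*\le C\,c\,(1+\zeta)$.
\item[(b)] $R(\delta_k)-R^*\le C\,c\,\big(e^{\zeta-k/C}+\eta(1+\zeta)^2\big)$ for every $k\ge1$.
\item[(c)] The optimal strategy satisfies $\P\{h(\Pi_\sigma)>uc\}\le Ce^{\zeta-u/C}$ for every $u\ge1$.
\end{itemize}
\end{theorem}

Part (b) contains \eqref{intro}. Along any sequence of problems with $B$ and $\zeta$ bounded and $\eta\to0$, it gives $R(\delta_k)=R^*+o(c)$ as soon as $k\to\infty$, however slowly. With unit penalties this allows $M$ and $1/p$ to be as large as $e^{o(1/c)}$. Part (c) says that, whatever the shape of $\Gamma$, the posterior process enters it at a level of $h$ comparable to that of the half-spaces. The plan of comparing the Bayes rule with a threshold on the posterior risk is that of Lorden \cite{L67}. What makes it uniform in $M$ is Theorem \ref{passage}.

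\subsection{Prescribed error probabilities}

For a strategy $\delta$ and distinct $i,j\in\Mh$, let
\begin{align*}
\alpha_{0i}(\delta)&=\P\{\tau<\theta,\ d=i\},&\alpha_{ji}(\delta)&=\P_j\{\theta\le\tau<\infty,\ d=i\},\\
D_i(\delta)&=\E_i(\tau-\theta)^+,&e_i(\delta)&=1-\P_i\{\theta\le\tau<\infty,\ d=i\}.
\end{align*}
A \emph{linear strategy} is specified by a function $\ell_i$ of the form \eqref{ell} for each $i\in\Mh$. It draws a threshold uniformly from $[1,2]$ at the start, stops when some $\ell_i(\Pi_t)$ is at most this threshold, and declares such an $i$.

\begin{theorem}\label{constrained}
Let numbers $\alpha_{ji}\in(0,1)$ be given for $i\in\Mh$ and $j\in\{0\}\cup\Mh\setminus\{i\}$. There is a linear strategy $\delta^\circ$ with $\alpha_{ji}(\delta^\circ)\le\alpha_{ji}$ for all $j\ne i$, such that for every strategy $\delta$ obeying the same constraints and every $i\in\Mh$,
\[
D_i(\delta^\circ)\le D_i(\delta)+C\Big(1+\log\Big(1+\sum_{j\ne i}\alpha_{ji}\Big)+e_i(\delta)\log\frac{M}{p\min_{j\ne i}\alpha_{ji}}\Big).
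\]
\end{theorem}

The last term accounts for the time that $\delta$ can save by guessing early. When it and the sums $\sum_j\alpha_{ji}$ are bounded, a single linear strategy minimizes all $M$ delays to within a constant that is free of $M$. This is an approximate form of the simultaneous optimality that Wald and Wolfowitz \cite{WW} proved for two hypotheses.

\section{Special cases and examples}\label{S5}

\subsection{Sequential multi-hypothesis testing}

If $p_0=1$, then $\theta=0$ and the value of $p$ is irrelevant, so we may take $p=1/2$. With unit penalties, $\delta_1$ stops when some hypothesis has posterior probability at least $1-c$, which is the test of \cite{BV}. For equally likely hypotheses, Theorem \ref{main} bounds its excess risk by $Cc$ for all $M$ such that $c\log(2M/c)\le\eta_0$.

\subsection{Identification of component failures}

Suppose that each of $N$ components has its own sensor, and that the sensors are independent and alike. A failure changes the law of the corresponding sensor to a different one, with a likelihood ratio bounded above and below. If one or two components may fail, then $M=N(N+1)/2$, and Assumption \ref{A} holds with $B$ independent of $N$. The density for a single failure is close to the average of the densities for the $N-1$ double failures that include it. Hence the alternatives are not uniformly separated from the convex hulls of their rivals. Nevertheless, if the penalties are equal to one and the prior probabilities differ by a factor of at most $1/c$, then \eqref{intro} applies with a constant that does not depend on $N$.

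All $2^N-1$ patterns are covered if, for example, each observation consists of a uniformly random set of components and the parity of the number of failures in that set, reported incorrectly with probability $1/4$. Here $B$ is an absolute constant.

\subsection{The dependence on the imbalance is sharp}

Let $E=\{-1,1\}^M$ with the uniform measure and coordinates $x^1,\ldots,x^M$. Take
\[
f_0=1+x^1/2,\qquad f_1=1,\qquad f_j=1+x^j/2\quad(j\ge2).
\]
Assumption \ref{A} holds with an absolute constant. Let $p_0=1$, $p=1/2$, and let all penalties equal one. Given $k\le(\log M)/32$ and $c\le1/(16k)$, put $\nu_j=4kc/(M-1)$ for $j\ge2$, so that $\nu_1\ge3/4$. Then $\log M-\log\log M\le\zeta\le\log M$, and $\eta$ can be made arbitrarily small by decreasing $c$.

\begin{proposition}
For this model and all sufficiently large $M$, we have $R(\delta_k)-R^*\ge c\,\zeta/4$.
\end{proposition}

\begin{proof}
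The posterior odds against alternative $1$ equal $(4kc/\nu_1)Z_t$, where $Z_t$ is the average of the $M-1$ likelihood ratios. Under $\P_1$, $Z$ is a martingale with mean one and variance at most $(5/4)^t/(M-1)$. By Kolmogorov's inequality, with probability at least $1/2$ it stays in $[1/2,3/2]$ for all $t\le\log M$. The odds then stay in $[2kc,1/2]$, so $h(\Pi_t)>kc$ and $\sigma_k>\log M$. Therefore $R(\delta_k)\ge\frac38c\log M$. Stopping at once shows that $R^*\le4kc\le\frac18c\log M$.
\end{proof}

So the linear growth in $\zeta$ in Theorem \ref{main}(a) cannot be improved, and the look-ahead of order $\zeta$ required in part (b) is necessary.

\section{On the computer implementation}\label{S6}

Running $\delta_k$ requires $Q_k$ only at the current state, and this number can be estimated by the sparse sampling method of Kearns, Mansour, and Ng \cite{KMN}. Fix a sample size $S$ and put $\widehat U_0=0$. To compute $\widehat Q_m(\pi)$, draw $S$ independent one-step successors $\pi'$ of $\pi$, and add $c(1-\pi_0)$ to the average of independently computed values $\widehat U_{m-1}(\pi')$. Set $\widehat U_m=h\wedge\widehat Q_m$. The strategy $\widehat\delta$ stops when $h(\Pi_t)\le\widehat Q_k(\Pi_t)$, with a fresh simulation at each $t$, and makes the best terminal decision.

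\begin{corollary}\label{algo}
Let $\zeta=0$, let $\eta$ be smaller than a constant depending on $B$, and let $0<\epsilon<1/2$. For suitable $k$ and $S$,
\[
R(\widehat\delta)-R^*\le Cc(\epsilon+\eta),
\]
and $\widehat\delta$ uses at most $\exp(C\log^2(1/\epsilon))$ simulated posterior updates and evaluations of $h$ per observation.
\end{corollary}

The work is thus a fixed multiple of that needed to track the posterior and find the best terminal decision. The multiple does not depend on $M$, $p$, or $c$, and no boundary has to be stored.

\appendix
\section{Proofs}

We use three standard inequalities.
\begin{itemize}
\item \emph{Hoeffding} \cite{H}. If $K$ numbers are drawn without replacement from a finite population in $[-A,A]$, then their sum exceeds its mean by $u$ or more with probability at most $e^{-u^2/(2KA^2)}$.
\item \emph{McDiarmid} \cite{McD}. If a function of $K$ independent variables changes by at most $\Delta$ when one variable is changed, then each one-sided deviation of size $u$ from its mean has probability at most $e^{-2u^2/(K\Delta^2)}$.
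\item \emph{Loomis--Whitney, in the form of Finner} \cite{F}. Let $P$ be a product measure on $E^K$, and let $0\le m<K$. Suppose that for each set $I$ of $m$ coordinates, $G$ is contained in an event $G_I$ that does not depend on the coordinates in $I$. Then $\max_IP(G_I)\ge P(G)^{1-m/K}$.
\end{itemize}

\subsection{Proof of Lemma \ref{crude}}

Let $\rho_{uj}=\P_\pi\{\theta=u,\mu=j\}$. Summing a geometric series gives $\sum_u\sqrt{\rho_{uj}}\le3\sqrt{\bar\nu_j/p}$. Condition on $(\theta,\mu)=(u,i)$ and let $t=u+n$. Keeping only the true pair in the denominator of $\ell(\Pi_t)$, we obtain
\[
\ell(\Pi_t)\le\rho_{ui}^{-1}\Big(\sum_{u'\le t,\ j\ne i}b_j\rho_{u'j}Z_{u'j}+\sum_{u'>t,\ j\in\Mh}b_0\rho_{u'j}Z_{u'j}\Big).
\]
Here $Z_{u'j}$ is the likelihood ratio of $(u',j)$ to $(u,i)$ based on $X_1,\ldots,X_t$. Each pair in these sums prescribes a density other than $f_i$ at all of the times $u+1,\ldots,u+n$. So $\sqrt{Z_{u'j}}$ has conditional mean at most $e^{-n/B}$. Apply Markov's inequality to $\sqrt{\ell(\Pi_t)}$, use subadditivity of the square root, multiply by $\rho_{ui}$, and sum over $u$. Since $\sum_j\sqrt{\bar\nu_j}\le\sqrt M$, the claim follows. \qed

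\subsection{Proof of Lemma \ref{basic}}

(a) Insert one letter, so that it has position $l$. Each product in the old expression for $L$ reappears, multiplied by a factor in $[e^{-A},e^A]$. The one additional term is the new $F_l$, which is at most $e^A$ times the old $F_{l-1}$. Thus $L$ is multiplied by a factor in $[e^{-A},2e^A]$.

(b) After time $n$, the sum of the terms already present, including the one with $w_0$, is a nonnegative supermartingale. The term $F_{n+m}$ is a martingale from time $n+m$ on, with initial value at most $L_nr_0(x_{n+1}\cdots x_{n+m})$. A nonnegative supermartingale $Z$ satisfies $\mathrm E\sqrt{\sup Z}\le2\,\mathrm E\sqrt{Z_0}$, by the maximal inequality. Hence
\[
\mathrm E\Big[\sup_{n'\ge n}\sqrt{L_{n'}}\ \Big|\ x_1,\ldots,x_n\Big]\le2\sqrt{L_n}\sum_{m\ge0}e^{-m/B}.
\]
Use Markov's inequality on each event $\{\tau=n\}$.

(c) Both claims follow from Markov's inequality and the bound
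\[
\mathrm E\sqrt{L_n}\le(n+1)\Big(\sqrt{w_0}+\sum_j\sqrt{v_j}\Big)e^{-n/B}.
\]
\qed

\subsection{Proof of Lemma \ref{exch}}

(a) Let $P_j$ be the law under which the letters are independent with density $f_j$. The left-hand side equals $\sum_jv_jP_j(G\cap G')$. Let $\Sigma_j=\log r_j(x_{n+1}\cdots x_{n+K})$. By independence and Markov's inequality for $e^{-\Sigma_j/2}$,
\[
P_j(G,\ \Sigma_j\le K/B)\le e^{-K/(2B)}P_j(G).
\]
On $G'$ we have $\log r_j(x_1\cdots x_{n+K})\le z\le(n+K)/(2B)$, because $v_j\ge1$. Both $P_j$ and $G'$ are invariant under permutations, so Hoeffding's inequality gives
\[
P_j(G',\ \Sigma_j>K/B)\le e^{-\gamma K}P_j(G').
\]
Multiply by $v_j$ and sum. The result is at most $e^{-\gamma K}(\mathrm E[H_n;G]+\mathrm E[H_{n+K};G'])$.

(b) Let $G_n=\{z-1<\log H_n\le z\}$. For $n\ge2Bz^+$, part (a) gives
\[
P(G_n\cap G_{n+K})\le e^{1-\gamma K}\big(P(G_n)+P(G_{n+K})\big).
\]
Let $O$ count the events $G_n$ that occur for $2Bz^+\le n\le m$. Then $(\mathrm EO)^2\le\mathrm EO^2\le C\,\mathrm EO$, so $\mathrm EO\le C$. Let $m\to\infty$. \qed

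\subsection{Proof of Lemma \ref{insert}}

For given $n$ and $s$, form the word $x'=x_{\le s}\,y\,x_{>s}$. It consists of $n+K$ independent letters with density $f_i$, and
\[
F_s(x')=F_s(xy),\qquad \bar F_{s+K}(x')=r_0(y)\bar F_s(x).
\]
Put $\lambda=e^{z-\omega}$. If $\bar F_s(x)\le e^z$, then the denominator of $W_s^z$ is at least $(\lambda+\bar F_{s+K}(x'))/2$. Since $1\wedge2u\le3\log(1+u)$ for $u\ge0$, it follows that
\[
1\wedge W_s^z(x,y)\le3\log\frac{\lambda+\bar F_s(x')}{\lambda+\bar F_{s+K}(x')}.
\]
By Lemma \ref{basic}(a), the condition on $L(x)$ implies $|\log L(x')-z|\le6AK$. The law of $x'$ does not depend on $s$, so we may sum over $s$ with $x'$ fixed. The sum telescopes to at most $3K\log(1+L(x')/\lambda)\le CK^2$. Finally,
\[
\sum_nP\{|\log L_{n+K}-z|\le6AK\}\le CK(K+|z|)\Theta.
\]
\qed

\subsection{Proof of Proposition \ref{slow}}

Let $K$ be large and put $\kappa=\gamma K/3$, so that $\kappa\le\omega/4$. For $n\ge n_0=n_0(K,z)$, let $x$ be the first $n$ letters and $y$ the next $K$. Note that $n>K$. Write $P_y$ and $\mathrm E_y$ for probability and expectation over $y$ alone. Let $\mathcal V_n$ be the event that $n$ is a visit to $z$.

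Call a sequence of events $G_n$ \emph{negligible} if
\[
\sum_{n\ge n_0}P(\mathcal V_n\cap G_n)\le Ce^{-K/C}(1+|z|)(1+\Theta).
\]
This holds, in particular, if $P_y(G_n)\le Ce^{-K/C}$ on $\mathcal V_n$. Powers of $K$ can be absorbed into such a bound. We split $L(xy)$ into three parts.

\medskip\noindent\emph{Step 1: the terms with $s\le K$.} Let $\widetilde H_n=\sum_{s\le K}F_s(x_1\cdots x_n)$. Given the first $K$ letters, the process $(e^{AK}\widetilde H_{K+m})_{m\ge0}$ has the form in Lemma \ref{exch}. If $\mathcal V_n$ occurs and $\widetilde H_{n+K}>e^{z-\kappa}$, then the event
\[
G=\{e^{z-\kappa-AK}<\widetilde H_n\le e^z\}
\]
occurs. Let $G'=\{e^{z-\kappa}<\widetilde H_{n+K}\le e^{z+\kappa}\}$. Since $z+\kappa+AK\le n/(2B)$, Lemma \ref{exch}(a) yields
\[
P(G\cap G')\le e^{2\kappa-\gamma K}\big(P(G)+P(G')\big)=e^{-\kappa}\big(P(G)+P(G')\big).
\]
The martingale property gives $P(G,\ \widetilde H_{n+K}>e^{z+\kappa})\le e^{-\kappa}P(G)$. By Lemma \ref{exch}(b), the sum over $n$ of $P(G)+P(G')$ is at most $CK(K+|z|)$. Hence $\{\widetilde H_{n+K}>e^{z-\kappa}\}$ is negligible.

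\medskip\noindent\emph{Step 2: the terms with $K<s\le n$.} We show that
\begin{equation}\label{middle}
\Big\{\sum_{K<s\le n}F_s(xy)>e^{z-\kappa}\Big\}
\end{equation}
is negligible. We may assume that some $w_j$, $j\in J$, is positive. Write $W_s=W_s^z(x,y)$. On $\mathcal V_n$ both side conditions in Lemma \ref{insert} hold, so
\begin{equation}\label{count}
\sum_n\sum_s\mathrm E[1\wedge W_s;\,\mathcal V_n]\le CK^3(K+|z|)\Theta.
\end{equation}
The event $\{r_0(y)>e^{-\omega}\}$ has probability at most $e^{-\omega/2}$. Outside it, \eqref{middle} says that $\sum_sW_s>e^{\omega-\kappa}$. Then either $\sum_s1\wedge W_s>e^{\omega/2-\kappa}$, or some $W_s\ge e^{\omega/2}$. The first possibility is negligible by \eqref{count} and Markov's inequality.

To treat the second, note that changing one letter of $y$ changes $\log W_s$ by at most $4A$. By McDiarmid's inequality, a one-sided deviation of $\log W_s$ by $\omega/8$ from its mean has $P_y$-probability at most $e^{-\beta K}$, where $\beta=1/(512A^2B^2)$. Call $s$ \emph{light} for $x$ if $\mathrm E_y\log W_s\le3\omega/8$, and \emph{heavy} otherwise.

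Suppose that $s$ is light, and let $G=\{y:W_s\ge e^{\omega/2}\}$. Then $P_y(G)\le e^{-\beta K}$. Let $m=\lfloor\omega/(16A)\rfloor$. For a set $I$ of $m$ coordinates, let $G_I$ be the event that $W_s\ge e^{\omega/4}$ after the letters of $y$ in $I$ have been replaced by a fixed letter. Then $G\subseteq G_I\subseteq\{W_s\ge1\}$. The Loomis--Whitney inequality gives
\[
P_y(G)\le P_y(G)^{m/K}P_y\{W_s\ge1\}\le e^{-\beta m}\,\mathrm E_y[1\wedge W_s].
\]
By \eqref{count}, the event that $W_s\ge e^{\omega/2}$ for some light $s$ is negligible.

It remains to show that the existence of a heavy $s$ is negligible. Suppose that $\mathcal V_n$ occurs and $s$ is heavy. Let $y^\circ=x_{s-K+1}\cdots x_s$, and let $\hat x$ be $x$ with this block deleted. Put $\hat s=s-K\ge1$. Then, for every $y$,
\[
F_s(xy)=r_0(y^\circ)F_{\hat s}(\hat xy),\qquad \bar F_s(x)=r_0(y^\circ)\bar F_{\hat s}(\hat x),\qquad F_{\hat s}(\hat xy^\circ)=F_{\hat s}(x).
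\]
In particular, $W_s^z(x,y^\circ)\le e^{-z}F_{\hat s}(x)\le1$. The integer $q=\lceil-\log r_0(y^\circ)\rceil$ satisfies $|q|\le AK+1$ and
\[
e^{-1}W_s^z(x,y)\le W_{\hat s}^{z+q}(\hat x,y)\le W_s^z(x,y)\quad\text{for every }y.
\]
For $\omega\ge8$ we conclude, using Lemma \ref{basic}(a), that
\begin{equation}\label{hat}
\bar F_{\hat s}(\hat x)\le e^{z+q},\qquad|\log L(\hat x)-z-q|\le4AK,\qquad\mathrm E_y\log W_{\hat s}^{z+q}(\hat x,y)\ge\omega/4,
\end{equation}
and also that $W_{\hat s}^{z+q}(\hat x,y^\circ)\le1$.

Now regard $q$ as a fixed integer. The event \eqref{hat} depends on $\hat x$ only, and $y^\circ$ is independent of $\hat x$. Given an $\hat x$ satisfying \eqref{hat}, McDiarmid's inequality shows that $W_{\hat s}^{z+q}(\hat x,y^\circ)\le1$ has probability at most $e^{-\beta K}$. For the same reason, $\mathrm E_y[1\wedge W_{\hat s}^{z+q}(\hat x,y)]\ge1/2$. A union bound over $q$ gives
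\[
P(\mathcal V_n,\ s\text{ heavy})\le2e^{-\beta K}\sum_{|q|\le AK+1}\mathrm E\big[1\wedge W_{\hat s}^{z+q}(\hat x,y);\ \eqref{hat}\text{ holds}\big].
\]
Sum over $n$ and $s$, and apply Lemma \ref{insert} at each level $z+q$. The total is at most $Ce^{-\beta K}K^4(K+|z|)\Theta$. Thus \eqref{middle} is negligible.

\medskip\noindent\emph{Step 3: the remaining terms.} Let $m_0=\lfloor\kappa/(4A)\rfloor$. Since $F_{n+m}(xy)\le e^{2Am}F_n(xy)$,
\[
\sum_{m=1}^{m_0}F_{n+m}(xy)\le2e^{\kappa/2}F_n(xy).
\]
Let $Z$ be the sum of $w_0r_0(xy)$ and the terms $F_{n+m}(xy)$ with $m_0<m\le K$. On $\mathcal V_n$,
\[
\mathrm E_y\sqrt Z\le e^{z/2}\Big(e^{-K/B}+\sum_{m>m_0}e^{-m/B}\Big)\le Ce^{z/2-m_0/B}.
\]
So $\{Z>e^{z-m_0/B}\}$ is negligible.

On $\mathcal V_n$, outside the negligible events of the three steps,
\[
L_{n+K}\le e^z\big(2e^{-\kappa}+2e^{-\kappa/2}+e^{-m_0/B}\big).
\]
This proves \eqref{sloweq} for a sufficiently small $\varepsilon$ and a sufficiently large $K_0$.

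\medskip\noindent\emph{Step 4: the bound on $\Theta$.} By Lemma \ref{basic}(b), we can fix $K\ge K_0$, depending only on $B$, with two properties: $e^{-\varepsilon K}\le1/2$, and from any time at which $\log L\le z-\varepsilon K$ the probability of a later visit to $z$ is at most $1/2$.

Define a descent to start at a visit to $z$ and to end at the next time with $\log L\le z-\varepsilon K$. The following descent starts at the first visit after that. The expected number of descents is at most $2$. A visit $n$ with $\log L_{n+K}\le z-\varepsilon K$ lies within the last $K$ steps of a descent, so the expected number of these visits is at most $2K$. Every other visit either precedes $n_0$ or is counted in \eqref{sloweq}. Therefore $\Theta\le CK+(1+\Theta)/2$. Since $\Theta$ is finite, $\Theta\le C$. \qed

\subsection{Proof of Theorem \ref{passage}}

We first prove the corresponding statement for $L$. Let
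\[
N_z=\inf\{n\ge0:L_n\le e^z\},\qquad N=\inf\{n\ge1:L_n\le1\}.
\]
Take $K\ge K_0$ with $\varepsilon K\ge2z+2$. By Lemma \ref{basic}(b), except with probability $Ce^{-\varepsilon K/4}$ we have $\log L_n\le\varepsilon K-1$ for all $n\ge N_z$. By Proposition \ref{slow}, except with probability $CK^2e^{-\varepsilon K}$ none of the events in \eqref{sloweq} occurs at any integer level in $[1,\varepsilon K]$.

Suppose that both statements hold, and let $n=N_z\vee n_0(K,\varepsilon K)$. Either $L_n\le1$, or $n$ is a visit to one of these levels and $L_{n+K}\le1$. So $N-N_z\le CK$. Choosing $K$ proportional to $u$ gives
\begin{equation}\label{Lpassage}
P\{N-N_z>u\}\le Ce^{z-u/C}
\end{equation}
when $u\ge C(1+z)$. For smaller $u$ the bound is trivial after $C$ is enlarged.

We return to the posterior process. Multiplying $b$ by $e^{\zeta(b)}$ does not decrease $T_0$, and it shifts the level $z$ by $\zeta(b)$. We may therefore assume that $\zeta(b)=0$.

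Let $\vartheta=\theta\vee1$ and $\rho_t=\P\{\vartheta=t\}$. Under $\P_i$, the variables $x_l=X_{\vartheta-1+l}$ are independent with density $f_i$, and they are independent of $(\theta,X_1,\ldots,X_{\vartheta-1})$. Define
\begin{gather*}
\Phi_j=\sum_{t=1}^{\vartheta}\frac{\rho_t}{\rho_\vartheta}\prod_{l=t}^{\vartheta-1}\frac{f_j}{f_0}(X_l)\ge1,\qquad \lambda=\frac{(1-p_0)(1-p)^{\vartheta-1}p}{\rho_\vartheta}\le1,\\
v_j=\frac{b_j\nu_j}{\nu_i}\Phi_j,\qquad w_j=\frac{b_j\nu_j}{\nu_i}\lambda,\qquad w_0=\frac{b_0\lambda}{p\nu_i}.
\end{gather*}
These weights satisfy \eqref{weights}. For $n\ge1$, Bayes' formula gives
\[
\ell(\Pi_{\vartheta-1+n})=\frac{L_n-F_n(x_1\cdots x_n)}{\Phi_i+\lambda\sum_{s=1}^{n-1}r_0(x_1\cdots x_s)}.
\]
The denominator is at least one and increases to a limit $Y$. Subadditivity of the square root and $2\sqrt{\rho_t\rho_{t'}}\le\rho_t+\rho_{t'}$ give
\[
\E_i\sqrt Y\le\sum_{t,t'\ge1}\sqrt{\rho_t\rho_{t'}}\,e^{-|t-t'|/B}\le1+2B.
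\]
For words of length $n$ we have $F_n\le e^{2A}F_{n-1}$. Hence
\[
\ell(\Pi_{\vartheta-1+n})\le L_n\le2e^{2A}Y\,\ell(\Pi_{\vartheta-1+n}),\qquad n\ge1.
\]
If $\theta=0$, the second inequality also holds for $n=0$, because then $L_0\le\ell(\Pi_0)$.

It follows that $T_0-T_z\le N-N_{z+z'}$ on the event $\{2e^{2A}Y\le e^{z'}\}$. Applying \eqref{Lpassage} conditionally on $(\theta,X_1,\ldots,X_{\vartheta-1})$, we get
\[
\P_i\{T_0-T_z>u\}\le Ce^{-z'/2}+Ce^{z+z'-u/C}.
\]
Take $z'=u/(2C)$. \qed

\subsection{Proof of Theorem \ref{main}}

For each $i$, use $b_j=a_{ji}/c$ in \eqref{ell}, and write $\ell_i=h_i/(c\pi_i)$. The imbalance of these coefficients is at most $\zeta$. Since $\{\ell_i\le1\}\subseteq\Gamma^{[1]}$, we have $\sigma_1\le T_0$ for every $i$.

\medskip\noindent\emph{Step 1: bounds from an arbitrary state.} Summing Lemma \ref{crude} over $i$ gives
\[
\P_\pi\{\sigma_1>\theta+n\}\le18e^{\Lambda-n/B}.
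\]
As $\Lambda\ge1$, this implies $\E_\pi(\sigma_1-\theta-C\Lambda)^+\le e^{-\Lambda}\le\eta$. So for every event $G$,
\begin{equation}\label{anyevent}
\E_\pi[1+(\sigma_1-\theta)^+;\,G]\le C\Lambda\,\P_\pi(G)+\eta.
\end{equation}
Let $R_1(\pi)$ be the risk of $\delta_1$ from $\pi$. Since $h\le c$ on $\Gamma^{[1]}$,
\begin{equation}\label{Vbound}
V(\pi)\le R_1(\pi)\le c\,\E_\pi[1+(\sigma_1-\theta)^+]\le C\eta\,\underline a.
\end{equation}

Now let $\pi\in\Gamma^{(i)}\setminus\Gamma^{[1]}$ and $G_i=\{\theta=0,\mu=i\}$. Then
\[
\P_\pi(G_i^c)=1-\pi_i\le h_i(\pi)/\underline a\le C\eta,
\]
so $\pi_i\ge1/2$ if $\eta_0$ is small. Also $h_i(\pi)\ge c/2$, because $h_i(\pi)\ge c\pi_0$ and $h_i(\pi)>c(1-\pi_0)$. Thus \eqref{anyevent} yields
\begin{equation}\label{wrong}
c\,\E_\pi[1+(\sigma_1-\theta)^+;\,G_i^c]\le C\eta\,h_i(\pi).
\end{equation}
Put $\psi_i(\pi)=\E_\pi[\sigma_1\mid G_i]$. For small $\eta_0$, \eqref{Vbound} and \eqref{wrong} give
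\[
h_i=V\le R_1\le c\pi_i(1+\psi_i)+h_i/2.
\]
Hence, on $\Gamma^{(i)}\setminus\Gamma^{[1]}$,
\begin{equation}\label{psi}
\ell_i\le2(1+\psi_i),\qquad R_1-V\le c\pi_i(1+\psi_i).
\end{equation}

\medskip\noindent\emph{Step 2: the visits to $\Gamma^{(i)}$.} Let
\[
\mathcal I=\{t:\ \theta\le t<\sigma_1,\ \Pi_t\in\Gamma^{(i)}\},\qquad \xi=\sigma_1-\min\mathcal I,\qquad \ell^*=\max_{t\in\mathcal I}\ell_i(\Pi_t),
\]
with $\xi=\ell^*=0$ if $\mathcal I$ is empty. Fix an integer $z\ge4$. Let $\tau$ be the first $t\in\mathcal I$ with $e^{z-1}<\ell_i(\Pi_t)\le e^z$. This is a stopping time for the filtration enlarged by $\theta$, and $\tau\ge T_z$.

Under $\P_i$, on $\{\tau<\infty\}$, the conditional mean of $\sigma_1-\tau$ is $\psi_i(\Pi_\tau)$. By \eqref{psi}, this is at least $e^z/8+1$. Jensen's inequality and Theorem \ref{passage} now give
\[
\P_i\{\tau<\infty\}\le\E_i(T_0-T_z-e^z/8)^+\le C\exp(z+\zeta-e^z/C).
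\]
Summing over $z$ bounds the tail of $\ell^*$. For $u\ge1$ we have $\xi\le T_0-T_{\log u}$ on $\{\ell^*\le u\}$, so Theorem \ref{passage} also bounds the tail of $\xi$. Together,
\begin{equation}\label{tails}
\P_i\{\ell^*>u\}+\P_i\{\xi>u\}\le Ce^{\zeta-u/C}.
\end{equation}
In particular, $\E_i\xi^2+\E_i(\ell^*)^2\le C(1+\zeta)^2$.

We shall repeatedly use the identity
\begin{equation}\label{change}
\E[Z\,\Pi_t^{(i)}]=\nu_i\,\E_i[Z;\,\theta\le t],
\end{equation}
valid for nonnegative functions $Z$ of $X_1,\ldots,X_t$.

\medskip\noindent\emph{Step 3: parts (a) and (c).} Since $\sigma\le\sigma_1$, the Markov property, \eqref{psi}, and \eqref{change} give
\[
R(\delta_1)-R^*=\E[(R_1-V)(\Pi_\sigma);\,\sigma<\sigma_1]\le c\sum_i\nu_i\,\E_i(1+\xi)\le Cc(1+\zeta).
\]
If $h(\Pi_\sigma)>uc$ with $u\ge1$, then $\sigma<\sigma_1$. For an $i$ with $\Pi_\sigma\in\Gamma^{(i)}$, we then have $\Pi_\sigma^{(i)}\ge1/2$ and $\ell_i(\Pi_\sigma)>u$. By \eqref{change}, the probability in (c) is at most $2\sum_i\nu_i\P_i\{\ell^*>u\}$, and \eqref{tails} applies.

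\medskip\noindent\emph{Step 4: part (b).} Let $Q(\pi)=c(1-\pi_0)+(\T V)(\pi)$, so that $V=h\wedge Q$. Consider a strategy $\delta$ with $\E\tau<\infty$ that uses the best terminal decision. Optional stopping gives
\begin{equation}\label{regret}
R(\delta)-R^*=\E\sum_{t<\tau}(Q-V)(\Pi_t)+\E(h-V)(\Pi_\tau).
\end{equation}
For $\delta_k$ the last term vanishes. The function $Q-V$ vanishes off $\Gamma$, and it is at most $Q-Q_k$ on $\Gamma\setminus\Gamma^{[k]}$. Thus
\begin{equation}\label{Delta}
R(\delta_k)-R^*\le\Delta_k,\qquad\text{where}\quad\Delta_k=\E\sum_{t<\sigma_1}\II{\Pi_t\in\Gamma}(Q-Q_k)(\Pi_t).
\end{equation}
For $m\ge1$, the function $V-U_m$ vanishes on $\Gamma^{[1]}$, and it is at most $\T(V-U_{m-1})$ elsewhere. Iterating this and using \eqref{Vbound}, we find that for $\pi\in\Gamma^{(i)}\setminus\Gamma^{[1]}$,
\begin{align*}
(Q-Q_k)(\pi)&\le\E_\pi[V(\Pi_k);\,\sigma_1\ge k]\le c\,\E_\pi\Big[1+\sum_{k\le t<\sigma_1}\II{\theta\le t};\ \sigma_1\ge k\Big]\\
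&\le c\pi_i\Big(\E_\pi[(\sigma_1-k+1)^+\mid G_i]+C\eta\,\ell_i(\pi)\Big).
\end{align*}
The last step splits the expectation according to $G_i$ and uses \eqref{wrong}. By \eqref{change} and the Markov property,
\begin{align*}
\Delta_k&\le c\sum_i\nu_i\,\E_i\sum_{t\in\mathcal I}\big((\sigma_1-t-k+1)^++C\eta\,\ell_i(\Pi_t)\big)\\
&\le c\sum_i\nu_i\,\E_i\Big[\big((\xi-k+1)^+\big)^2+C\eta\,\xi\,\ell^*\Big].
\end{align*}
By \eqref{tails}, this is at most $Cc\,(e^{\zeta-k/C}+\eta(1+\zeta)^2)$. \qed

\subsection{Proof of Theorem \ref{constrained}}

Fix $i$. Put $\nu_0=1$ and $\Sigma=1+\sum_{j\ne i}\alpha_{ji}$. For a probability vector $q$ on $\{0\}\cup\Mh\setminus\{i\}$, let $\ell^q$ be given by \eqref{ell} with
\[
b_j=\frac{\nu_i}{\nu_j}\Big(\frac1\Sigma+\frac{2q_j}{\alpha_{ji}}\Big).
\]
Then $\zeta(b)\le\log\Sigma$. Let $\tau^q$ be the first time at which $\ell^q(\Pi_t)$ is at most the random threshold. Define
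\[
g_0(q)=\frac{\P\{\tau^q<\theta\}}{\alpha_{0i}},\qquad g_j(q)=\frac{\P_j\{\theta\le\tau^q<\infty\}}{\alpha_{ji}},\quad j\in\Mh\setminus\{i\}.
\]
At time $\tau^q$ we have $\sum_jb_j\Pi^{(j)}\le2\Pi^{(i)}$. Taking expectations on $\{\tau^q<\infty\}$ gives $\sum_jq_jg_j(q)\le1$.

The functions $g_j$ are continuous. Indeed, $\ell^{q'}/\ell^q\to1$ uniformly as $q'\to q$. Almost surely, the threshold differs from every $\ell^q(\Pi_t)$ and from their infimum, so $\tau^{q'}=\tau^q$ for $q'$ close to $q$.

By Brouwer's theorem, the map that normalizes the vector $(q_j+(g_j(q)-1)^+)_j$ has a fixed point $q$. At this point,
\[
(g_j-1)^+=q_j\sum_{j'}(g_{j'}-1)^+\quad\text{for all }j.
\]
If the sum were positive, then $g_j>1$ wherever $q_j>0$, contradicting $\sum_jq_jg_j\le1$. So $g_j(q)\le1$ for all $j$. Take $\ell_i=\ell^q$, and do the same for each $i$. The resulting linear strategy $\delta^\circ$ declares $i$ only at the corresponding time $\tau^q$, so it obeys all the constraints. It stops no later than the time $T_0$ associated with $\ell_i$.

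Let $\delta=(\tau,d)$ obey the constraints, and put $G=\{\theta\le\tau<\infty,\ d=i\}$. By \eqref{change},
\[
\E_i[\ell_i(\Pi_\tau);\,G]\le\sum_{j\ne i}\frac{b_j\nu_j}{\nu_i}\,\alpha_{ji}\le3.
\]
On $G$, if $\ell_i(\Pi_\tau)\le e^z$, then $\tau\ge T_z$. Hence, for any $u\ge0$, we have on $G$
\[
T_0-\tau\le u+\ell_i(\Pi_\tau)+\sum_{z=1}^\infty(T_0-T_z-u-e^{z-1})^+.
\]
With $u=C\log\Sigma$, Theorem \ref{passage} gives $\E_i[T_0-\tau;\,G]\le C(1+\log\Sigma)$.

Finally, let $\Lambda_i=\log(M/(p\min_j\alpha_{ji}))$. Lemma \ref{crude} gives $\P_i\{T_0>\theta+n\}\le Ce^{\Lambda_i-n/B}$. Therefore $\E_i[T_0-\theta;\,G^c]\le C\Lambda_i\,e_i(\delta)+1$. Since
\[
D_i(\delta^\circ)-D_i(\delta)\le\E_i[T_0-\tau;\,G]+\E_i[T_0-\theta;\,G^c],
\]
the theorem follows. \qed

\subsection{Proof of Corollary \ref{algo}}

We may assume that $\epsilon\ge\eta$. Take $k=\lceil C\log(1/\epsilon)\rceil$, so that the quantity in \eqref{Delta} satisfies $\Delta_k\le Cc(\epsilon+\eta)$. For small $\eta$ we also have $ck\le\underline a/2$. Take $S=\lceil k^6/\epsilon^2\rceil$. The simulation tree has at most $2S^k$ nodes, which gives the bound on the work.

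We have $c(1-\pi_0)\le\widehat Q_k\le ck$, so $\widehat\delta$ stops by time $\sigma_1$. Each level of the tree adds at most $ck/\sqrt S$ to the mean absolute error. Thus $\E|\widehat Q_k(\pi)-Q_k(\pi)|\le c\epsilon/k$ for every $\pi$.

Apply \eqref{regret}. If $\widehat\delta$ continues at a point of $\Gamma$, then
\[
Q-V\le Q-Q_k+|\widehat Q_k-Q_k|.
\]
If it stops outside $\Gamma^{[1]}$, then $h\le ck$ and $h-V=(h-Q)^+\le|\widehat Q_k-Q_k|$. Therefore
\[
R(\widehat\delta)-R^*\le\Delta_k+\frac{c\epsilon}{k}\,\E\,\#\{t<\sigma_1:\ \Pi_t\in\Gamma\text{ or }h(\Pi_t)\le ck\}.
\]
At each of these times, the best decision $i$ has $\Pi_t^{(i)}\ge1/2$. By \eqref{change}, their expected number is at most
\[
2\sum_i\nu_i\,\E_i[\xi+T_0-T_{\log2k}].
\]
By \eqref{tails} and Theorem \ref{passage}, this is at most $Ck$. \qed

\end{document}
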